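# A Short Proof of the Collapsibility Criterion for Graphical CG–Regression Models

Claude

*Autonomous unpublished manuscript*

Running title: Collapsibility by Contraction

ABSTRACT: Didelez and Edwards gave a graphical criterion for a conditional Gaussian (CG) regression model to be collapsible over some of its responses. We give a short direct proof of their theorem. As in their formulation, the covariates are treated as mutually adjacent, and each discrete variable is assumed to have at least two levels. Sufficiency reduces to one Gaussian integral. For necessity, we couple the variables of a connected component so tightly that in the limit they act as a single variable, and read both graphical conditions off its cumulant generating function. The proof also covers homogeneous models. It does not use Frydenberg's criterion for joint distributions, which follows as a special case.

*Keywords:* conditional Gaussian distribution, conditional independence graphs, contraction, marginalisation, mixed graphical models

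## 1 Introduction

The subject of this paper is the effect of discarding response variables from a graphical CG–regression model. Such a model describes discrete and continuous responses given discrete and continuous covariates, and is obtained by conditioning in the graphical interaction models of Lauritzen and Wermuth (1989). It is collapsible when the regressions of the retained responses form exactly the model of the reduced graph.

Collapsibility was characterised for loglinear models by Asmussen and Edwards (1983), for graphical interaction models by Frydenberg (1990), and for graphical CG–regression models by Didelez and Edwards (2004, Theorem 2). Later work deals with conditional models for contingency tables (Liu and Guo, 2013) and with finding minimal sets onto which a model collapses (Wang et al., 2011; Heng et al., 2025). The only earlier proof of the regression criterion for mixed variables that we know is that of Didelez and Edwards. It asks separately when marginalising preserves the distributional form and when it preserves the Markov property. Both parts rest on the corresponding results for joint distributions, and the first adds an analysis of the moment parameters of the regression.

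The proof given here needs none of these results. Its tools are the Hammersley–Clifford theorem, the Gaussian integral and dominated convergence. The main step replaces a whole connected set of discarded variables, in a limit, by one variable $Z$. The log density of the retained variables then has the form $K(\sum_s x_s)-|x|^2/2$, where the sum runs over the boundary of the set and $K$ is, up to a constant, a cumulant generating function. Strict convexity of $K$ forces edges in the boundary. If $Z$ is discrete then $K$ has bounded slope, and this excludes continuous boundary variables.

The ingredients have precedents. Integrating a clique factorisation one component at a time is standard; see Castillo et al. (1998, Theorem 1). Copying one variable along a path is a known way of showing that a marginal graph needs an edge; see Yeung et al. (2018). That an infinitely strong coupling contracts an edge is familiar from Ising and Potts models. Our contribution is to carry out the contraction within the CG family, where exact copies are not allowed, and to obtain both conditions from it at once.

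The models are defined in § 2 and the criterion is proved in § 3, as Theorem 1. In § 4 we comment on two points in the original treatment.

## 2 Basic notions

Let $X=(X_v)_{v\in\mathcal V}$, where the finite set $\mathcal V=\Delta\cup\Gamma$ consists of discrete and continuous vertices. Each discrete variable has finitely many levels, at least two, which we label $0,1,\dots$. A configuration $x=(i,y)$ is thus a real vector, and every coordinate can take the values $0$ and $1$. Integration over a discrete coordinate means summation. We write $f_a$ and $f_{a|c}$ for marginal and conditional densities, always in their continuous versions.

### 2.1 CG–distributions and CG–regressions

Call a function of $x=(i,y)$ *quadratic* if, for each fixed $i$, it is a polynomial of degree at most two in $y$. A *CG–density* is a probability density whose logarithm is quadratic,

$$
\log f(i,y)=\alpha(i)+\beta(i)^\top y-\tfrac12\,y^\top\Omega(i)\,y .
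$$

Integrability is equivalent to positive definiteness of every $\Omega(i)$. In particular, $f$ remains integrable when some coordinates are held fixed. A *CG–regression* is a conditional density of a CG–density, regarded as a function of both responses and covariates.

The *homogeneous* models are obtained by also requiring, in the definition of a quadratic function, that the coefficients of degree two do not depend on $i$. Sections 2 and 3 are valid with either meaning of the word, used throughout.

### 2.2 Conditional independence restrictions

Let $\mathcal G$ be an undirected graph on $\mathcal V$, and let $\mathcal G_d$ be the subgraph induced by $d\subseteq\mathcal V$. The boundary $\mathrm{bd}(d)$ consists of the vertices outside $d$ with a neighbour in $d$. A set is *complete* if its vertices are pairwise adjacent. The model $\mathcal M(\mathcal G)$ consists of the CG–densities under which separation in $\mathcal G$ implies conditional independence.

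A *potential* on $\mathcal G$ is a finite sum of quadratic functions, each depending only on the coordinates in some complete set. For a probability density $f$,

$$
f\in\mathcal M(\mathcal G)\iff \log f\text{ is a potential on }\mathcal G. \tag{1}
$$

This is the Hammersley–Clifford theorem, by which a positive continuous density is Markov with respect to $\mathcal G$ if and only if it factorises over complete sets (Lauritzen, 1996, Proposition 3.8 and Theorem 3.9). The terms of $\log f$ can be taken to be $\sum_{e\subseteq d}(-1)^{|d\setminus e|}\log f(x_e,0_{\mathcal V\setminus e})$, for $d$ complete, and these are quadratic when $\log f$ is.

Given a set $c$ of covariates, let $\mathcal G^c$ be $\mathcal G$ with all edges within $c$ added. The *graphical CG–regression model* is

$$
\mathcal M(\mathcal G)^c=\{f_{\mathcal V\setminus c\,|\,c}: f\in\mathcal M(\mathcal G^c)\}. \tag{2}
$$

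This is the identification $\mathcal M(\mathcal G)^c=\mathcal M(\mathcal G^c)^c$ made by Didelez and Edwards (2004, § 2.2). We show in § 4 that it cannot be dispensed with.

### 2.3 Collapsibility

Let $a,b,c$ be a partition of $\mathcal V$ into retained responses, discarded responses and covariates. Any of the three may be empty.

**Definitions:**

1. $\mathcal M(\mathcal G)^c$ is *collapsible* onto $a\cup c$ if $f_{a|c}\in\mathcal M(\mathcal G_{a\cup c})^c$ for every $f\in\mathcal M(\mathcal G^c)$.
2. A set $B$ is *simplicial* if $\mathrm{bd}(B)$ is complete.
3. A set $B$ is *strong* if $B\subseteq\Gamma$ or $\mathrm{bd}(B)\subseteq\Delta$.

Every member of $\mathcal M(\mathcal G_{a\cup c})^c$ arises as such an $f_{a|c}$, by adjoining independent variables on $b$. Collapsibility therefore means that the two classes of regressions are equal.

## 3 Collapsibility of graphical CG–regressions

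Passing from $\mathcal G$ to $\mathcal G^c$ changes neither the regression models nor the connected components of $b$ and their boundaries. In Lemmas 1 and 3 we therefore assume that $c$ is complete in $\mathcal G$. We begin with sufficiency.

**Lemma 1** *Suppose that each connected component $b_j$ of $b$ either has $\mathrm{bd}(b_j)\subseteq c$ or is strong and simplicial. Then $\mathcal M(\mathcal G)^c$ is collapsible onto $a\cup c$.*

**Proof:** Let $f\in\mathcal M(\mathcal G)$ and $s_j=\mathrm{bd}(b_j)\subseteq a\cup c$. A complete set that meets $b_j$ lies in $b_j\cup s_j$. Grouping the terms given by (1), we have

$$
\log f=U_0(x_{a\cup c})+\sum_j U_j(x_{b_j},x_{s_j}),
$$

where $U_0$ is a potential on $\mathcal G_{a\cup c}$ and each $U_j$ is quadratic. Hence

$$
\log f_{a\cup c}=U_0+\sum_j V_j(x_{s_j}),\qquad V_j=\log\int e^{U_j}\,dx_{b_j}.
$$

If $b_j$ is strong then $V_j$ is quadratic. This is trivial when $s_j\subseteq\Delta$. Otherwise $b_j\subseteq\Gamma$, and with $y=x_{b_j}$ we can write $U_j=R+L^\top y-\frac12y^\top Ay$. Here $R$ is a quadratic function of $x_{s_j}$, the vector $L$ is affine in the continuous coordinates of $x_{s_j}$, and $A$ is a principal submatrix of $\Omega(i)$. So

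$$
V_j=R+\tfrac12L^\top A^{-1}L-\tfrac12\log\det(A/2\pi),
$$

which is quadratic. In the homogeneous case $A$ and the slope of $L$ are constant, so $V_j$ is quadratic in that sense too.

Let $g$ be the conditional density of $X_{a\cup c}$ given that $X_{b_j}=0$ for all $j$ with $s_j\subseteq c$. Then

$$
\log g=\text{const}+U_0+\sum_{j:\,s_j\subseteq c}U_j(0,x_{s_j})+\sum_{j:\,s_j\not\subseteq c}V_j(x_{s_j}).
$$

Every $s_j$ is complete and every summand is quadratic, so $g\in\mathcal M(\mathcal G_{a\cup c})$ by (1). As $\log g-\log f_{a\cup c}$ depends on $x_c$ alone, $f_{a|c}=g_{a|c}$. ∎

The next lemma contracts a connected graph to a single variable, which is discrete as soon as one vertex is. We write $\mathbf 1$ for a vector of ones.

**Lemma 2** *Let $\mathcal H$ be a connected graph with vertex set $B$. There are homogeneous densities $p_n\in\mathcal M(\mathcal H)$ and a non-constant real random variable $Z$ such that*

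$$
\int h(x)\,p_n(x)\,dx\longrightarrow E\,h(Z\mathbf 1)
$$

*for every bounded continuous function $h$ on $\mathbb R^B$. If $B$ contains a discrete vertex, then $Z$ takes finitely many values.*

**Proof:** Choose $r\in B$, discrete if possible, and set

$$
p_n(x)\propto\exp\{-x_r^2-n^2Q(x)\},\qquad Q(x)=\sum_{\{v,w\}\text{ an edge of }\mathcal H}(x_v-x_w)^2 .
$$

By connectedness $Q$ vanishes only on constant vectors, so for some $\varepsilon>0$ we have $Q(\xi)\ge\varepsilon|\xi|^2$ whenever $\xi_r=0$.

Write $x=z\mathbf 1+\xi/n$ with $z=x_r$, so that $\xi_r=0$ and $n^2Q(x)=Q(\xi)$. For the $k$ continuous vertices $w\ne r$, use $\xi_w$ in place of $x_w$ as the variable of integration. This gives

$$
J_n(h):=n^k\int h(x)\,e^{-x_r^2-n^2Q(x)}\,dx=\sum_i\int h(z\mathbf 1+\xi/n)\,e^{-z^2-Q(\xi)} .
$$

The sum is over the configurations $i$ of the discrete variables, and has one term if there are none. The last integral is over the $k$ coordinates $\xi_w$, and also over $z$ if $r$ is continuous. The bound on $Q$ shows that it is finite. Thus $p_n$ is well defined, and it lies in $\mathcal M(\mathcal H)$ by (1).

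If a discrete coordinate $i_w$ differs from $z$, then $|\xi_w|\ge n$ and the term is $O(e^{-\varepsilon n^2})$. In the remaining terms $\xi_w=0$ for all discrete $w$, so $n$ appears only in the argument of $h$. By dominated convergence,

$$
J_n(h)\longrightarrow C\int h(z\mathbf 1)\,e^{-z^2}\,\nu(dz),
$$

where $C\in(0,\infty)$ is the integral of $e^{-Q(\xi)}$ over the $k$ free coordinates, the others being zero. Here $\nu$ is Lebesgue measure if $B\subseteq\Gamma$. Otherwise it is counting measure on the levels shared by all the discrete variables, which include $0$ and $1$. Since $\int hp_n=J_n(h)/J_n(1)$, we may take $Z$ to have distribution proportional to $e^{-z^2}\nu(dz)$. ∎

For necessity we make the boundary variables noisy copies of the contracted component.

**Lemma 3** *Suppose that $\mathcal M(\mathcal G)^c$ is collapsible onto $a\cup c$. Then every connected component $B$ of $b$ with $\mathrm{bd}(B)\not\subseteq c$ is strong and simplicial.*

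**Proof:** Put $S=\mathrm{bd}(B)$ and choose for each $s\in S$ a neighbour $s'\in B$. With $p_n$ and $Z$ given by Lemma 2 for $\mathcal G_B$, let

$$
f_n(x)\propto p_n(x_B)\exp\Big\{-\tfrac12\sum_{s\in S}(x_s-x_{s'})^2-\tfrac12\sum_{v\notin B\cup S}x_v^2\Big\}. \tag{3}
$$

The integral of the exponential over $x_{\mathcal V\setminus B}$ is bounded in $x_B$, so (3) defines a density. It is homogeneous and lies in $\mathcal M(\mathcal G)$ by (1). Its marginal on $a\cup c$ is proportional to

$$
g_n(x)=\exp\Big\{-\tfrac12\sum_{v\in(a\cup c)\setminus S}x_v^2\Big\}\int \exp\Big\{-\tfrac12\sum_{s\in S}(x_s-x_{s'})^2\Big\}\,p_n(x_B)\,dx_B .
$$

Apply Lemma 2 to the integral and expand the squares. For each configuration $x$ on $a\cup c$, this gives

$$
\log g_n(x)\longrightarrow K\Big(\sum_{s\in S}x_s\Big)-\tfrac12|x|^2,\qquad K(t)=\log E\,e^{tZ-|S|Z^2/2}. \tag{4}
$$

The derivatives $K'(t)$ and $K''(t)$ are the mean and variance of $Z$ when its distribution is reweighted by $e^{tz-|S|z^2/2}$. Consequently

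$$
D(t)=K(t+1)-K(t)
$$

is strictly increasing, and it is bounded if $B$ contains a discrete vertex.

By collapsibility and (1), $\log g_n$ is the sum of a potential $U_n$ on $\mathcal G_{a\cup c}$ and a function of $x_c$. Take any $u\in S\cap a$, and any $v\in S$ that is continuous or different from $u$. Let $e_u$ and $e_v$ be the unit vectors. For $t$ in the range of $X_v$, both $te_v$ and $te_v+e_u$ are configurations, and they agree on $c$. The function of $x_c$ therefore cancels from their difference, and (4) yields

$$
D_n(t):=U_n(te_v+e_u)-U_n(te_v)\longrightarrow D(t)-\tfrac12-t\,1_{\{u=v\}}. \tag{5}
$$

Suppose that $v\ne u$ is not adjacent to $u$. No term of $U_n$ involves both vertices, so $D_n(0)=D_n(1)$. By (5), $D(0)=D(1)$, which is impossible. Thus each vertex of $S\cap a$ is adjacent to all other vertices of $S$. Since $S\cap c$ is complete, $B$ is simplicial.

Suppose next that $S$ contains a continuous vertex, and take it as $v$. Each $D_n$ is then a polynomial on $\mathbb R$ of degree at most two. So is the pointwise limit, because the coefficients are fixed linear combinations of the values at three points. By (5), $D$ is a polynomial. Being strictly increasing, it is unbounded, and so $B$ contains no discrete vertex. Thus $B$ is strong. ∎

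Together the lemmas give the criterion.

**Theorem 1** (Didelez and Edwards, 2004) *Let $\mathcal G$ be an undirected graph on $\mathcal V=\Delta\cup\Gamma$, where each discrete variable has at least two levels, and let $a,b,c$ be a partition of $\mathcal V$. The model $\mathcal M(\mathcal G)^c$ defined in (2) is collapsible onto $a\cup c$ if and only if every connected component $B$ of $b$ satisfies one of the following:*

*(i) $\mathrm{bd}(B)\subseteq c$;*

*(ii) $B$ is strong and simplicial in $\mathcal G^c$.*

*The same holds for the homogeneous models.*

**Proof:** Apply Lemmas 1 and 3 to $\mathcal G^c$. ∎

When $c=\emptyset$, condition (i) says that the boundary is empty, and so implies (ii). We recover the criterion of Frydenberg (1990): $\mathcal M(\mathcal G)$ is collapsible onto $a$ if and only if every connected component of $\mathcal V\setminus a$ is strong and simplicial.

**Example:**

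Take binary responses $I$ and $J$ and a continuous covariate $X$, all adjacent, and discard $J$. No limit is needed, and (3) reads

$$
f(i,j,x)\propto\exp\{-j^2-(i-j)^2/2-(x-j)^2/2\}.
$$

Summing over $j$, we find that the log odds of $I=1$ given $X=x$ are

$$
\log\frac{1+e^{x-1}}{1+e^{x-2}}-\frac12 .
$$

This function rises from $-1/2$ to $1/2$, whereas in a CG–regression it would be a polynomial. Lemma 2 allows the same argument to be used for a component of any size and composition.

## 4 Discussion

The first point concerns definition (2). Didelez and Edwards introduce the regression model by conditioning in $\mathcal M(\mathcal G)$, and then identify it with the one obtained from $\mathcal M(\mathcal G^c)$. The first class can in fact be smaller, and the criterion belongs to the second. To see this, take four binary variables with $a=\{1\}$, $b=\{2\}$ and $c=\{3,4\}$, and let $\mathcal G$ have every edge except $\{3,4\}$. Condition (ii) holds, and $f(x)\propto2^{x_2(x_1+x_3+x_4)}$ lies in $\mathcal M(\mathcal G)$. The odds of $X_1=1$ given $x_3+x_4=0,1,2$ are $3/2$, $5/3$ and $9/5$. Conditioning in $\mathcal M(\mathcal G_{a\cup c})$ would give log odds that are additive in $x_3$ and $x_4$, but $(3/2)(9/5)\ne(5/3)^2$. So sufficiency fails for the smaller class. Necessity holds for both classes, since (3) uses no edge within $c$.

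The second point is that the criterion concerns models and not single distributions. Lemma 6 of Didelez and Edwards (2004) gives conditional independence conditions for the marginal of one given CG–regression to be a CG–regression, and cancellation can make these conditions unnecessary. For example, let $p(i,j\,|\,x)\propto\exp\{x1_{\{i\ne j\}}\}$ for binary $i$ and $j$. Then $p(i\,|\,x)=1/2$ is a CG–regression, although $J$ is independent neither of $I$ given $X$ nor of $X$ given $I$. The proof of Lemma 3 avoids this difficulty by working with explicit densities, for which the strict convexity of $K$ rules out cancellation.

Finally, the densities (3) are homogeneous and contain only pairwise interactions. Whenever the graphical condition fails, collapsibility therefore already fails for a distribution of this simple kind. Sufficiency does use the higher order interactions, because $V_j$ may involve all the variables of a boundary jointly. The argument thus does not settle the corresponding question for hierarchical CG–regression models, which was raised by Didelez and Edwards (2004, § 6).
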